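\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ones}{\boldsymbol{1}}
\newcommand{\zeros}{\boldsymbol{0}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp bounds on the multi-branch split rank and the lattice-free rank for packing and covering integer programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
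\maketitle

\begin{abstract}
Bodur, Del Pia, Dey and Molinaro proved that a round of $k$-branch split cuts improves the bound of a well-behaved packing relaxation by a factor of at most $2^k+1$. We show that the exact factor is $k+1$, and that it is $k$ for lattice-free sets with $k$ facets. The resulting rank bounds in terms of the integrality gap $g$ are attained for every $k$ and in every dimension. For covering polyhedra, we raise their bound on the split rank from $\log_2 g$ to $g-1$ and extend it to both generalizations. The $k$-branch split rank is at least $(g-1)/k$, which is optimal within a factor of four. The $k$-lattice-free rank is at least $g/(\ln k+O(\ln\ln k))$, which is asymptotically optimal.
\\ \\
\noindent\textbf{Keywords.} Integer programming, packing, covering, multi-branch split rank, lattice-free rank, zero-sum sequences
\end{abstract}

\section{Introduction}

\emph{Multi-branch split cuts} \cite{LR} and \emph{lattice-free cuts} (see \cite{ABP}) strengthen \emph{split cuts} \cite{Balas,CKS} by removing a more complicated set from a relaxation: a union of $k$ split sets in the first case, and a polyhedron with $k$ facets in the second. The \emph{rank} of such a family counts the rounds of cuts that it takes to reach the integer hull. Its dependence on $k$ measures how much is gained from the more complicated sets.

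Pokutta and Stauffer \cite{PS} bounded the Chv\'atal--Gomory (CG) rank from below by a function of the \emph{integrality gap}, and Bodur et al.\ \cite{Agg} did the same for aggregation cuts. For the families above, the best bounds of this type that we know of are due to Bodur, Del Pia, Dey and Molinaro \cite{BDDM}. They showed that their bound on the split rank of packing sets has the right order, but did not establish the right dependence on $k$. For covering polyhedra they treated only split cuts, and left the lattice-free case open.

Here we determine the dependence on both $k$ and the gap $g$. The lower bounds on the rank compare as follows, where the role of the dimension is omitted.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
 & Bound in \cite{BDDM} & New bound & Tightness\\
\hline
Packing, $k$-branch & $\log g/\log(2^k+1)$ & $\log g/\log(k+1)$ & exact\\
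Packing, $k$-lattice-free & $\log g/\log(k+1)$ & $\log g/\log k$ & exact\\
Covering, $k$-branch & $\log_2 g$, for $k=1$ only & $(g-1)/k$ & factor $4$\\
Covering, $k$-lattice-free & open & $g/(\ln k+O(\ln\ln k))$ & factor $1+o(1)$\\
\hline
\end{tabular}
\end{center}
Thus, in the worst case, $k$ branches are worth $k+1$ facets for packing, but exponentially many facets for covering.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the statements and compares them with earlier work. The packing results are proved in Section~\ref{sec:pack} and the covering results in Section~\ref{sec:cover}.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $e_j$, $\ones$, $\zeros$ for the unit vectors, the all-ones vector and the origin. For $x\in\R^n$ and $U\subseteq[n]$, let $x(U)=\sum_{j\in U}x_j$ and $\supp x=\{j\mid x_j\ne0\}$.

\paragraph{Sets.} We use the terminology of \cite{BDDM}. A set $Q\subseteq\R^n_+$ is a \emph{packing set} if it contains, together with any point $x$, all $y$ with $\zeros\le y\le x$. It is \emph{well-behaved} if it contains $e_1,\dots,e_n$. A \emph{covering polyhedron} is a nonempty set $\{x\in\R^n_+\mid Ax\ge b\}$ with nonnegative rational data, and it is \emph{well-behaved} if $A_{ij}\le b_i$ for all $i,j$. After deleting trivial rows and scaling, a well-behaved covering polyhedron has the form
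\begin{equation}\label{eq:cover}
P=\{x\in\R^n_+\mid Ax\ge\ones\},\qquad 0\le A_{ij}\le1 .
\end{equation}

The integer hull of $Q$ is $Q^I=\conv(Q\cap\Z^n)$. For $c\in\R^n_+$, let $z^{LP}(c)$ and $z^I(c)$ be the optimal values of $c^\top x$ over the set and over its integer hull. We maximize for packing and minimize for covering. The \emph{integrality gaps} of a packing set $Q$ and of a covering polyhedron $P$ are
$$\gap(Q)=\sup_c\frac{z^{LP}(c)}{z^I(c)}\qquad\text{and}\qquad\gap(P)=\sup_c\frac{z^{I}(c)}{z^{LP}(c)} .$$
The suprema range over the $c\in\R^n_+$ for which both values are positive and finite. The gap is $1$ if there is no such $c$.

\paragraph{Closures.} Let $\M$ be a family of subsets of $\R^n$, none of which contains an integer point. Its \emph{closure} is
$$\M(Q)=\bigcap_{M\in\M}\conv(Q\setminus M).$$
This operator is monotone with respect to inclusion and keeps all integer points of $Q$. We write $\M^{(t)}$ for its $t$-th iterate, with $\M^{(0)}(Q)=Q$. The rank $\rank_\M(Q)$ is the least $t$ with $\M^{(t)}(Q)=Q^I$, or $\infty$ if there is none. We consider four families.
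\begin{itemize}
\item The \emph{$k$-branch split} family $\cS^k$ consists of the unions of at most $k$ split sets $S(\pi,\pi_0)=\{x\mid\pi_0<\pi^\top x<\pi_0+1\}$, where $(\pi,\pi_0)\in\Z^n\times\Z$. The case $k=1$ gives the split closure.
\item The \emph{$k$-lattice-free} family $\cL^k$, $k\ge2$, consists of the sets without integer points that are defined by at most $k$ strict linear inequalities with real data. Its nonempty members are the interiors of the full-dimensional lattice-free polyhedra with at most $k$ facets, so the closure is that of \cite{BDDM}.
\item The \emph{$d$-dimensional lattice} family $\cG^d$ of Dash, G\"unl\"uk and Mor\'an \cite{DGM} consists of the sets $\{x\mid\Pi x\notin\Z^d\}$ with $\Pi\in\Z^{d\times n}$.
\item The \emph{$k$-term disjunctive} family $\cD^k$ consists of the sets $\R^n\setminus(D_1\cup\dots\cup D_k)$, where $D_1,\dots,D_k$ are polyhedra that cover $\Z^n$. Note that $\cL^k\subseteq\cD^k$ and $\cS^k\subseteq\cD^{2^k}$.
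\end{itemize}

\section{Main results}
\label{sec:main}

\subsection{Packing}

\subsubsection{Tools}

The factor $2^k+1$ of \cite{BDDM} arises from using one aggregated constraint for each of the $2^k$ terms of a $k$-branch disjunction. We use instead the integrality of the split directions, through the following rounding statement.

\begin{proposition}\label{prop:zero}
For every $\Pi\in\Z^{d\times n}$ and $x\in\R^n_+$ there is a vector $y$ such that
$$\zeros\le y\le x,\qquad \Pi y\in\Z^d,\qquad \ones^\top(x-y)\le d .$$
\end{proposition}

The loss depends neither on $n$ nor on the entries of $\Pi$. We derive Proposition~\ref{prop:zero} in Section~\ref{sec:zero} as a limiting form of Olson's theorem on zero-sum sequences \cite{Olson}. The next proposition makes it applicable to our closures.

\begin{proposition}\label{prop:reduce}
Every member of $\cS^d$ or of $\cL^{d+1}$ is contained in a member of $\cG^d$.
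\end{proposition}

This is a standard kind of fact, close to the structure theory of maximal lattice-free sets \cite{Lovasz}; see also \cite{DGM}. Section~\ref{sec:reduce} gives a proof that allows irrational data.

\subsubsection{Applications to the multi-branch split and lattice-free closures}

\begin{theorem}[Exact approximation factor]\label{thm:pack}
Let $n,d,t\ge1$, let $\M\in\{\cS^d,\cL^{d+1},\cG^d\}$, and put
$$\alpha=\min\{(d+1)^t,\ n+1\}.$$
Then $Q\subseteq\alpha\,\M^{(t)}(Q)$ for every well-behaved packing set $Q\subseteq\R^n$.

For every choice of $n,d,t$ and $\M$, no smaller factor is valid for all well-behaved packing polytopes in $\R^n$.
\end{theorem}

For one round, the optimal factors are therefore $\min\{k,n\}+1$ for $\cS^k$ and $\min\{k-1,n\}+1$ for $\cL^k$. The factors in \cite{BDDM} are $\min\{2^k,n\}+1$ and $\min\{k,n\}+1$, together with the optimal factor $2$ for split cuts, which is proved there separately. The inclusion in Theorem~\ref{thm:pack} is proved in Section~\ref{sec:packupper} and its optimality in Section~\ref{sec:packtight}. Taking $t$ to be the rank gives the following bounds.

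\begin{corollary}\label{cor:pack}
Every well-behaved packing set $Q$ satisfies
\begin{enumerate}
\item $\rank_{\cS^k}(Q)\ge\lceil\log_{k+1}\gap(Q)\rceil$ for $k\ge1$;
\item $\rank_{\cL^k}(Q)\ge\lceil\log_{k}\gap(Q)\rceil$ for $k\ge2$.
\end{enumerate}
\end{corollary}

In large dimension, the first bound exceeds that of \cite{BDDM} by a factor of order $k/\log k$. Neither bound can be increased, even by one round.

\begin{proposition}\label{prop:packtight}
For every $n\ge1$ there is a well-behaved packing polytope in $\R^n$ with gap larger than $n$ for which both bounds of Corollary~\ref{cor:pack} hold with equality for every $k$.
\end{proposition}

The proof is in Section~\ref{sec:packtight}. Among later work, Dash and Dubey \cite{DD} construct polytopes in the unit cube with empty integer hull and linear rank for $\cS^k$ and $\cG^k$; those bounds do not involve the gap. Eisenbrand et al.\ \cite{EFRW} approximate iterated CG closures of packing polytopes by extended formulations, and use the factor $2^t$ for $t$ rounds of CG cuts.

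\subsection{Covering}

For covering polyhedra, the improvements made by successive rounds add up rather than multiply. For $k\ge2$, define
$$\theta_k=\ln k+3\ln(1+\ln k)+4 .$$

\begin{theorem}\label{thm:cover}
Let $P$ be a well-behaved covering polyhedron and let $t\ge1$.
\begin{itemize}
\item[(i)] If $d\ge1$ and $\M\in\{\cS^d,\cL^{d+1},\cG^d\}$, then $(td+1)P\subseteq\M^{(t)}(P)$.
\item[(ii)] If $k\ge2$ and $\M\in\{\cL^k,\cD^k\}$, then for every $c\in\R^n_+$,
$$\inf\{c^\top x\mid x\in\M^{(t)}(P)\}\le t\,\theta_k\,z^{LP}(c).$$
\end{itemize}
\end{theorem}

The two parts are proved in Sections~\ref{sec:coveri} and~\ref{sec:coverii}. Again the rank bounds follow by taking $t$ to be the rank.

\begin{corollary}\label{cor:cover}
Every well-behaved covering polyhedron $P\ne P^I$ satisfies
$$\rank_{\cS^k}(P)\ge\frac{\gap(P)-1}{k}\quad(k\ge1),\qquad
\rank_{\cL^k}(P)\ge\max\Big\{\frac{\gap(P)-1}{k-1},\ \frac{\gap(P)}{\theta_k}\Big\}\quad(k\ge2).$$
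\end{corollary}

The factor $2$ for one round of split cuts is from \cite{BDDM}, where it is iterated to give $\rank_{\cS^1}(P)\ge\log_2\gap(P)$. The obstacle to treating $\cL^k$ in that paper is that its closure was not known to be well-behaved. We avoid this question by following explicit subsets of the closures. The closest earlier result with a parameter $k$ is the bound $\log_2\gap(P)/(3+\log_2\log_2 2k)$ on the $k$-aggregation rank \cite{Agg}. It also comes from iterating a one-round estimate, and so it is logarithmic in the gap.

\begin{proposition}\label{prop:covertight}
Let $t\ge1$. There are polyhedra $P$ of the form \eqref{eq:cover}, with $A$ a $0/1$ matrix, such that
\begin{itemize}
\item[(i)] $\rank_{\cS^k}(P)\le t$ and $\gap(P)\ge(tk+2)/4$, for any given $k\ge1$;
\item[(ii)] $\rank_{\cL^k}(P)\le t$ and $\gap(P)\ge t(\ln k-5\ln\ln k-7)$, for any given $k$ larger than an absolute constant.
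\end{itemize}
\end{proposition}

The proof is in Section~\ref{sec:covertight}. It follows that the largest gap of a well-behaved covering polyhedron of $k$-lattice-free rank at most $t$ is $t(\ln k\pm O(\ln\ln k))$, uniformly in $t$. For the $k$-branch split rank it lies between $(tk+2)/4$ and $tk+1$. We do not determine the optimal constant in this last case.

\section{Proofs for packing problems}
\label{sec:pack}

\subsection{Proof of Proposition~\ref{prop:zero}}
\label{sec:zero}

We use the following case of Olson's theorem \cite{Olson}: \emph{if $p$ is prime, then every sequence of more than $d(p-1)$ vectors in $\Z^d$ has a nonempty subsequence whose sum lies in $p\Z^d$.}

The set $Y=\{y\mid\zeros\le y\le x,\ \Pi y\in\Z^d\}$ is compact and contains $\zeros$, so $\ones^\top(x-y)$ has a minimum on $Y$. Fix a prime $p$. Among the integer vectors $a$ with $\zeros\le a\le px$ and $\Pi a\in p\Z^d$, choose one that maximizes $\ones^\top a$. Consider the sequence that contains $\lfloor px_j\rfloor-a_j$ copies of the $j$-th column of $\Pi$, for each $j$. If a nonempty subsequence had its sum in $p\Z^d$, we could add its multiplicities to $a$, contradicting maximality. Hence the sequence has at most $d(p-1)$ terms. The point $a/p\in Y$ therefore satisfies
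$$\ones^\top\Big(x-\frac ap\Big)\le\frac{d(p-1)+n}{p}\le d+\frac np .$$
Since $p$ can be arbitrarily large, the minimum is at most $d$. \qed

\subsection{Proof of Proposition~\ref{prop:reduce}}
\label{sec:reduce}

For a union of split sets $S(\pi^i,\pi^i_0)$, take the vectors $\pi^i$ as the rows of $\Pi$, adding zero rows if necessary.

Now let $M=\{x\mid Bx<b\}\in\cL^{d+1}$. The matrix $B$ has rank at most $d$. Otherwise $Bv=-\ones$ would have a solution, and $M$ would contain arbitrarily large balls centered at multiples of $v$, hence an integer point. The group $H=\Z^n+\ker B$ is disjoint from $M$. Since $M$ is open, so is the topological closure of $H$.

We use Kronecker's theorem in the following form \cite[Ch.~VII, \S1]{Bourbaki}: \emph{if $H$ is a subgroup of $\R^n$ and $H^*=\{\pi\mid\pi^\top h\in\Z\ \forall h\in H\}$, then the topological closure of $H$ is $\{y\mid\pi^\top y\in\Z\ \forall\pi\in H^*\}$.} In our case $H^*=\Z^n\cap(\ker B)^\perp$ is a lattice of rank at most $d$. Choose $\Pi\in\Z^{d\times n}$ whose rows generate it. Then $\{y\mid\Pi y\in\Z^d\}$ is the topological closure of $H$, and so it is disjoint from $M$. \qed

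\subsection{Proof of the inclusion in Theorem~\ref{thm:pack}}
\label{sec:packupper}

Let $Q_t=(d+1)^{-t}Q$, which is a packing set. We show by induction that $Q_t\subseteq\M^{(t)}(Q)$. The case $t=0$ is trivial.

Suppose that the claim holds for $t$, and take $x\in Q_t$ and $M\in\M$. Propositions~\ref{prop:zero} and~\ref{prop:reduce} give a decomposition $x=y+r$ with $y,r\ge\zeros$, $y\notin M$ and $\ones^\top r\le d$. Then
\begin{equation}\label{eq:comb}
\frac{x}{d+1}=\frac{1}{d+1}\,y+\sum_{j=1}^n\frac{r_j}{d+1}\,e_j+\frac{d-\ones^\top r}{d+1}\,\zeros
\end{equation}
is a convex combination. Its points all belong to $\M^{(t)}(Q)\setminus M$, because $y\in Q_t$ and the others are integer points of $Q$. As $M$ was arbitrary, $x/(d+1)\in\M^{(t+1)}(Q)$. This completes the induction.

Finally, for $x\in Q$, use \eqref{eq:comb} with $y=\lfloor x\rfloor$ and with $n$ in place of $d$. This gives $x/(n+1)\in Q^I\subseteq\M^{(t)}(Q)$ for all $t\ge1$, as already observed in \cite{BDDM}. \qed

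\subsection{Tightness of Theorem~\ref{thm:pack} and proof of Proposition~\ref{prop:packtight}}
\label{sec:packtight}

For a rational $\epsilon\in(0,1)$, consider the well-behaved packing polytope
$$R=\Big\{x\in\R^n_+\ \Big|\ x_1\le2-\epsilon,\quad x_j+\epsilon\sum_{i\ne j}x_i\le1\ \ (j=2,\dots,n)\Big\}.$$
It contains $\bar x=(2,1,\dots,1)/(1+n\epsilon)$, since $(2-\epsilon)(1+n\epsilon)\ge2$. The next lemma adapts the classical doubling derivation of clique inequalities by CG cuts (see \cite{CCH}), which also underlies the example for split cuts in \cite{BDDM}. Keeping the $\epsilon$-terms lets each round gain the full factor $d+1$.

\begin{lemma}\label{lem:clique}
Let $\M\in\{\cS^d,\cL^{d+1},\cG^d\}$ and $t\ge0$. The following inequalities are valid for $\M^{(t)}(R)$:
\begin{itemize}
\item[(a)] $x(U)+\epsilon\,x([n]\setminus U)\le1$, for nonempty $U\subseteq\{2,\dots,n\}$ with $|U|\le(d+1)^t$;
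\item[(b)] $x(U)\le1$, for $U\subseteq[n]$ with $|U|\le(d+1)^t-1$.
\end{itemize}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:reduce}, it suffices to treat $\cS^d$ and $\cL^{d+1}$. Both claims are clear for $t=0$. Let $t\ge1$, assume them for $t-1$, and put $N=(d+1)^{t-1}$.

Let $U_1,\dots,U_d\subseteq\{2,\dots,n\}$ be disjoint, possibly empty, sets of size at most $N$, and let $W$ be their union. Depending on $\M$, let $M$ be
$$\bigcup_{i=1}^d\{x\mid0<x(U_i)<1\}\qquad\text{or}\qquad\{x\mid x(W)>0,\ x(U_i)<1\ \forall i\in[d]\}.$$
Neither set contains an integer point, so $M\in\M$. A point $x\in\M^{(t-1)}(R)\setminus M$ either has $x(W)=0$ or has $x(U_i)\ge1$ for some $i$. In the second case, (a) for $U_i$ forces $\ones^\top x=1$. Therefore
\begin{equation}\label{eq:dich}
x\in\M^{(t-1)}(R)\setminus M\quad\Longrightarrow\quad x(W)=0\ \text{ or }\ \ones^\top x=1 .
\end{equation}
Nonnegative points with $\ones^\top x=1$ satisfy all the inequalities in (a) and (b).

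For (a), partition $U$ into sets $U_0,\dots,U_d$ of size at most $N$, with $U_0\ne\emptyset$. When $x(W)=0$, the inequality for $U$ coincides with the one for $U_0$. By \eqref{eq:dich} it holds on $\M^{(t-1)}(R)\setminus M$, and hence on $\M^{(t)}(R)$.

For (b) with $t\ge2$, argue in the same way with a partition in which $|U_0|\le N-1$ and $1\notin W$. Such a partition exists because $N\ge2$.

It remains to prove (b) for $t=1$. Here $|U|\le d$, and by (a) we may assume $1\in U$. Remove the set
$$S(e_1,1)\cup\bigcup_{j\in U\setminus\{1\}}S(e_j,0)\qquad\text{or}\qquad\{x\mid x(U)>1,\ x_1<2,\ x_j<1\ \forall j\in U\setminus\{1\}\},$$
which belongs to $\cS^d$ or $\cL^{d+1}$, respectively. Since $x_1<2$ on $R$, every remaining point of $R$ either has $x(U)\le1$ or has $x_j\ge1$ for some $j\ge2$. In the second case $x=e_j$, and again $x(U)\le1$.
\end{proof}

Let $\alpha$ be as in Theorem~\ref{thm:pack} and take $U=[\alpha-1]$. By Lemma~\ref{lem:clique}(b), $x(U)\le1$ on $\M^{(t)}(R)$, whereas $\bar x(U)=\alpha/(1+n\epsilon)$. Letting $\epsilon\to0$ shows that $\alpha$ is optimal. This completes the proof of Theorem~\ref{thm:pack}.

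For Proposition~\ref{prop:packtight}, fix $\epsilon<1/n^2$ and let $t=\lceil\log_{d+1}(n+1)\rceil$. Lemma~\ref{lem:clique}(b) with $U=[n]$ gives $\M^{(t)}(R)=\conv\{\zeros,e_1,\dots,e_n\}=R^I$, so the rank is at most $t$. Moreover, $\gap(R)\ge\ones^\top\bar x>n$. Every power of $d+1$ that is at least $\gap(R)$ is thus at least $n+1$, and so $\lceil\log_{d+1}\gap(R)\rceil\ge t$. Hence equality holds in Corollary~\ref{cor:pack}. \qed

\section{Proofs for covering problems}
\label{sec:cover}

Throughout this section, $P$ has the form \eqref{eq:cover}.

\subsection{Proof of Theorem~\ref{thm:cover}(i)}
\label{sec:coveri}

By monotonicity, it suffices to show that $(s+d)P\subseteq\M(sP)$ for every $s\ge1$. Let $x\in(s+d)P$ and $M\in\M$. By Proposition~\ref{prop:reduce}, there is $\Pi\in\Z^{d\times n}$ such that $M$ is disjoint from $\{y\mid\Pi y\in\Z^d\}$. Let $y$ be given by Proposition~\ref{prop:zero}. The entries of $A$ lie in $[0,1]$, so $Ay\ge Ax-d\ones\ge s\ones$. Every point of $y+\Z^n_+$ therefore lies in $sP$ and has an integral image under $\Pi$. Consequently,
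$$x\in y+\R^n_+=\conv(y+\Z^n_+)\subseteq\conv(sP\setminus M),$$
as required. \qed

\subsection{Proof of Theorem~\ref{thm:cover}(ii)}
\label{sec:coverii}

Since $\cL^k\subseteq\cD^k$, we only need to treat $\M=\cD^k$. In place of the dilates of $P$, we follow the sublevel sets of a truncated relative entropy. Fix $\gamma>0$ and a vector $w\in\R^n$ with positive entries; both will be chosen at the end. For $x\in\R^n_+$ and $v\in[0,\gamma]^n$, define
$$f(x,v)=\sum_{j=1}^n\big(w_j(1-e^{-v_j})-v_jx_j\big),\qquad\Phi(x)=\max_{v\in[0,\gamma]^n}f(x,v),$$
and let $K_s=\{x\in\R^n_+\mid\Phi(x)<s\}$. The maximum is attained at the vector $u(x)$ given by
\begin{equation}\label{eq:u}
u_j(x)=\begin{cases}\gamma&\text{if }x_j\le w_je^{-\gamma},\\ \ln(w_j/x_j)&\text{if }w_je^{-\gamma}\le x_j\le w_j,\\ 0&\text{if }x_j\ge w_j.\end{cases}
\end{equation}
Substituting \eqref{eq:u} shows that $\Phi$ is continuously differentiable with gradient $-u(x)$. In particular, $\Phi$ is nonincreasing in each coordinate, and it does not change when a coordinate $x_j>w_j$ is lowered to $w_j$. Also, $\Phi(w)=0$.

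We begin with a rounding lemma. It combines sorted buckets of unit mass, as in Shmoys and Tardos \cite{ST}, with the exponential moment estimates of randomized rounding \cite{RT}.

\begin{lemma}\label{lem:round}
Let $y,\beta\in\R^n_+$ and $u=u(y)$. Suppose that $\supp y$ can be ordered so that both $\beta_j$ and $u_j$ are nonincreasing. Then there is a random vector $z\in\Z^n_+$ that always satisfies $\supp z\subseteq\supp y$ and $\beta^\top z\le\beta^\top y$, and such that
$$\E\,e^{f(z,v)}\le e^{\Phi(y)+2\gamma}\qquad\text{for all }v\in[0,\gamma]^n .$$
\end{lemma}

\begin{proof}
Starting from $0$, place consecutive intervals of lengths $y_j$, $j\in\supp y$, on the real line in the given order. For $\ell=0,1,\dots$, let $y^\ell_j$ be the length of the part of interval $j$ that lies in $[\ell,\ell+1]$, with $y^\ell_j=0$ for $j\notin\supp y$. Then $y=\sum_\ell y^\ell$. Moreover, $\ones^\top y^\ell\le1$, with equality whenever $y^{\ell+1}\ne\zeros$.

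Independently for each $\ell$, let $\xi^\ell$ be $e_j$ with probability $y^\ell_j$, and $\zeros$ with the remaining probability. Put
$$\hat z=\sum_{\ell\ge0}\xi^\ell,\qquad z=\hat z-\xi^0 .$$
The ordering gives $\beta^\top\xi^{\ell+1}\le\beta^\top y^\ell$ and $u^\top\xi^\ell\ge u^\top y^{\ell+1}$ for all $\ell\ge0$. Summing these inequalities, we obtain $\beta^\top z\le\beta^\top y$ and $u^\top\hat z\ge u^\top y-\gamma$. The latter means that $f(\hat z,u)\le\Phi(y)+\gamma$. Since $v^\top\xi^0\le\gamma$, it follows that
\begin{equation}\label{eq:pointwise}
f(z,v)\le f(\hat z,v)+\gamma\le\Phi(y)+2\gamma+(u-v)^\top\hat z-\sum_jw_je^{-u_j}(e^{u_j-v_j}-1).
\end{equation}
By independence,
$$\E\,e^{(u-v)^\top\hat z}=\prod_\ell\Big(1+\sum_jy^\ell_j(e^{u_j-v_j}-1)\Big)\le\exp\Big(\sum_jy_j(e^{u_j-v_j}-1)\Big).$$
Together with \eqref{eq:pointwise}, this yields
$$\ln\E\,e^{f(z,v)}\le\Phi(y)+2\gamma+\sum_j(y_j-w_je^{-u_j})(e^{u_j-v_j}-1).$$
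No term of the last sum is positive. Indeed, by \eqref{eq:u}, its first factor can be negative only if $u_j=\gamma\ge v_j$, and positive only if $u_j=0\le v_j$.
\end{proof}

The next lemma shows that a round of cuts costs only an additive amount of potential.

\begin{lemma}\label{lem:level}
Let $\Delta=\ln k+2\gamma$. Then $K_s\subseteq\cD^k(K_{s+\Delta})$ for every $s>0$.
\end{lemma}

\begin{proof}
Let $\bar x\in K_s$, and let $D_1,\dots,D_k$ be polyhedra that cover $\Z^n$. Define
$$F=\{x\in\R^n_+\mid\supp x\subseteq\supp\bar x\},\qquad X=K_{s+\Delta}\cap F\cap(D_1\cup\dots\cup D_k).$$
It suffices to show that $\bar x\in\conv X$. Suppose not.

The set $X$ contains every integer point $z\in F$ with $z\ge\bar x$. In particular, $\bar x\ne\zeros$. Separation in the linear span of $F$ gives a vector $\beta\ne\zeros$ with $\supp\beta\subseteq\supp\bar x$ and
\begin{equation}\label{eq:sep}
\beta^\top x\ge\beta^\top\bar x\qquad\text{for all }x\in X .
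\end{equation}
The integer points just mentioned force $\beta\ge\zeros$, and thus $\beta^\top\bar x>0$.

Choose $s'$ with $\Phi(\bar x)<s'<s$, and let $y$ minimize $\beta^\top x$ over $\{x\in F\mid\Phi(x)\le s'\}$. The minimum exists because we may restrict to $x\le w$. The point $(1-\epsilon)\bar x$ is feasible for small $\epsilon>0$, so $\beta^\top y<\beta^\top\bar x$.

There are no $i,j\in\supp y$ with $\beta_i>\beta_j$ and $u_i(y)<u_j(y)$, since otherwise a small step in direction $e_j-e_i$ would decrease both $\beta^\top x$ and $\Phi$. Sorting $\supp y$ by decreasing $\beta_j$, with ties broken by decreasing $u_j(y)$, thus gives the order required in Lemma~\ref{lem:round}. Let $z$ be the random vector provided by that lemma.

Put $C_i=\{x\in D_i\cap F\mid\beta^\top x\le\beta^\top y\}$ and $I=\{i\mid C_i\ne\emptyset\}$. By \eqref{eq:sep}, $C_i$ is disjoint from $X$, so $\Phi\ge s+\Delta$ on $C_i$. The function $f$ is continuous, affine in $x$ and concave in $v$, the set $C_i$ is convex, and $[0,\gamma]^n$ is convex and compact. For $i\in I$, the minimax theorem \cite{Sion} therefore gives
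$$\max_{v\in[0,\gamma]^n}\ \inf_{x\in C_i}f(x,v)=\inf_{x\in C_i}\Phi(x)\ge s+\Delta .$$
Let $v^i$ attain the maximum. Every outcome of $z$ is an integer point of $F$ with $\beta^\top z\le\beta^\top y$, and so it lies in some $C_i$. Hence
$$e^{s+\Delta}\le\E\sum_{i\in I}e^{f(z,v^i)}\le k\,e^{s'+2\gamma}=e^{s'+\Delta},$$
which contradicts $s'<s$.
\end{proof}

We can now prove Theorem~\ref{thm:cover}(ii). Let $x^*\in P$ have positive entries, and choose
$$\lambda>\lambda_0:=\frac{t\Delta+\gamma}{1-e^{-\gamma}},\qquad w=\lambda x^*,\qquad s=(1-e^{-\gamma})\lambda-\gamma>t\Delta .$$
If $a^\top$ is a row of $A$, then $1-e^{-\gamma a_j}\ge(1-e^{-\gamma})a_j$ by concavity, and $a^\top w\ge\lambda$. Every $x\in K_s$ thus satisfies
$$s>f(x,\gamma a)\ge(1-e^{-\gamma})\lambda-\gamma\,a^\top x=s+\gamma(1-a^\top x).$$
This shows that $K_s\subseteq P$. Applying Lemma~\ref{lem:level} $t$ times, we get
$$\lambda x^*=w\in K_{s-t\Delta}\subseteq\M^{(t)}(K_s)\subseteq\M^{(t)}(P).$$
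Points with positive entries are dense in $P$, and $\lambda>\lambda_0$ was arbitrary. The optimal value over $\M^{(t)}(P)$ is therefore at most $\lambda_0z^{LP}(c)$. Finally, take $\gamma=\ln(1+\ln k)$. Then $\gamma\le\ln k$ and
$$\lambda_0\le t(\ln k+3\gamma)\Big(1+\frac1{\ln k}\Big)\le t(\ln k+3\gamma+4)=t\,\theta_k ,$$
which is the claimed bound. \qed

\subsection{Proof of Proposition~\ref{prop:covertight}}
\label{sec:covertight}

Both examples come from one construction. Let $r,m\ge1$ be integers, and let $\cF$ be a family of subsets of $[r]$ with $\emptyset\in\cF$. Write $x\in\R^{tr}$ as $(x^1,\dots,x^t)$ with blocks $x^j\in\R^r$, and define
$$P=\Big\{x\in\R^{tr}_+\ \Big|\ \sum_{j=1}^tx^j(S_j)\ge1\ \text{ for all }S_1,\dots,S_t\in\cF\text{ with }\sum_{j=1}^t|S_j|\ge m\Big\}.$$
For $z\in\Z^r_+$, let $\mu(z)=\max\{|S|\mid S\in\cF,\ z(S)=0\}$. For nonnegative integer blocks we have
\begin{equation}\label{eq:feas}
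(z^1,\dots,z^t)\in P\quad\Longleftrightarrow\quad\sum_{j=1}^t\mu(z^j)<m .
\end{equation}
Also $\ones/m\in P$, so $z^{LP}(\ones)\le tr/m$.

We bound the rank by processing one block per round. For $\cS^r$ this is the familiar sequential convexification argument \cite{Balas,DD}.

\begin{lemma}\label{lem:blocks}
If $k\ge|\cF|+r$, then $\rank_{\cL^k}(P)\le t$. If $\cF$ consists of all subsets of $[r]$, then $\rank_{\cS^r}(P)\le t$.
\end{lemma}

\begin{proof}
Let $\M$ be the family in question. The polyhedron $P^I\subseteq\R^{tr}_+$ has recession cone $\R^{tr}_+$, so it is described by inequalities $\sum_j(\beta^j)^\top x^j\ge\delta$ with $\beta^j\ge\zeros$ and $\delta\ge0$. Fix one of them, and define
\begin{align*}
\phi_i(\ell)&=\inf\{(\beta^i)^\top z\mid z\in\Z^r_+,\ \mu(z)\le\ell\},\\
g_i(p)&=\inf\Big\{\sum_{j\le i}(\beta^j)^\top z^j\ \Big|\ z^1,\dots,z^i\in\Z^r_+,\ \sum_{j\le i}\mu(z^j)<p\Big\},
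\end{align*}
with $\inf\emptyset=\infty$. Thus $g_0(p)$ is $0$ for $p>0$ and $\infty$ otherwise. For $\ell\ge0$ we have $0\le\phi_i(\ell)<\infty$ and $g_i(p)\le\phi_i(\ell)+g_{i-1}(p-\ell)$.

We claim that for $0\le i\le t$ and all $S_{i+1},\dots,S_t\in\cF$, the inequality
\begin{equation}\label{eq:ind}
\sum_{j\le i}(\beta^j)^\top x^j+\delta\sum_{j>i}x^j(S_j)\ \ge\ \min\Big\{\delta,\ g_i\Big(m-\sum_{j>i}|S_j|\Big)\Big\}
\end{equation}
is valid for $\M^{(i)}(P)$. By \eqref{eq:feas} we have $g_t(m)\ge\delta$, so the case $i=t$ proves the lemma. The case $i=0$ follows from the definition of $P$.

Let $i\ge1$. We first find $M\in\M$ such that every nonnegative $x\notin M$ satisfies
\begin{equation}\label{eq:branch}
(\beta^i)^\top x^i\ge\phi_i(|S|)+\delta\,x^i(S)\qquad\text{for some }S\in\cF .
\end{equation}
For $\cL^k$, take
$$M=\{x\mid x^i_\ell>-1\ \ \forall\ell\in[r],\quad(\beta^i)^\top x^i<\phi_i(|S|)+\delta\,x^i(S)\ \ \forall S\in\cF\}.$$
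An integer point of $M$ would have $x^i\ge\zeros$, and it would violate the inequality of a set $S$ that attains $\mu(x^i)$. Hence $M\in\cL^k$, and \eqref{eq:branch} is immediate.

For $\cS^r$, take $M=\bigcup_{\ell\in[r]}\{x\mid0<x^i_\ell<1\}$. Given a nonnegative $x\notin M$, let $S$ be the set of zero coordinates of $x^i$. Then $x^i$ dominates the incidence vector of $[r]\setminus S$, on which $\mu$ equals $|S|$. This gives \eqref{eq:branch}.

Now let $x\in\M^{(i-1)}(P)\setminus M$, let $S$ be as in \eqref{eq:branch}, and put $p=m-\sum_{j>i}|S_j|$. By \eqref{eq:branch} and the induction hypothesis with $S_i=S$, the left-hand side of \eqref{eq:ind} is at least
$$\phi_i(|S|)+\min\{\delta,\ g_{i-1}(p-|S|)\}\ \ge\ \min\{\delta,\ g_i(p)\}.$$
Thus \eqref{eq:ind} holds on $\M^{(i-1)}(P)\setminus M$, and hence on $\M^{(i)}(P)$.
\end{proof}

\subsubsection{Case of $\cS^k$}

Take $r=k$, let $\cF$ consist of all subsets of $[k]$, and put $n=tk$ and $m=\lceil n/2\rceil$. The rank is at most $t$ by Lemma~\ref{lem:blocks}. By \eqref{eq:feas}, $z^I(\ones)=n-m+1$. Therefore $\gap(P)\ge m(n-m+1)/n\ge(n+2)/4$. \qed

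\subsubsection{Case of $\cL^k$}

Let $h=\lfloor\ln k-5\ln\ln k-6\rfloor$, with $k$ large enough that $h\ge4$. Then $3h^5e^{h+4}\le k$. Put $r=h^3$, $q=h^2$ and $m=tq$. We construct a small family $\cF$ such that
\begin{equation}\label{eq:mu}
\mu(z)\ge2q-\ones^\top z\qquad\text{for all }z\in\Z^r_+ .
\end{equation}

Fix $N\in\{0,\dots,2q-1\}$ and let $\ell=2q-N$. A uniformly random $\ell$-subset of $[r]$ avoids a given $N$-subset with probability at least
$$\Big(1-\frac N{r-\ell}\Big)^\ell\ge\exp\Big(-\frac{\ell N}{r-2q}\Big)\ge\exp\Big(-\frac{h^2}{h-2}\Big)\ge e^{-h-4}.$$
Here we used $\ln(1-a)\ge-a/(1-a)$, then $\ell N\le q^2$, and then $h\ge4$. Draw $\lceil re^{h+4}\rceil$ such sets independently. A given $N$-subset meets all of them with probability at most $e^{-r}$, and there are at most $2^r$ such subsets. So for some outcome, every $N$-subset is avoided by one of the sets drawn.

Let $\cF$ consist of $\emptyset$ and the sets obtained in this way for all $N$. Then $\mu(z)\ge2q-|\supp z|$ for all $z\in\Z^r_+$, which implies \eqref{eq:mu}. Moreover,
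$$|\cF|+r\le1+2q\lceil re^{h+4}\rceil+r\le3h^5e^{h+4}\le k,$$
so $\rank_{\cL^k}(P)\le t$ by Lemma~\ref{lem:blocks}.

By \eqref{eq:feas} and \eqref{eq:mu}, every integer point $z\in P$ satisfies $2tq-\ones^\top z<tq$. Hence $z^I(\ones)>tq=th^2$. In particular $\zeros\notin P$, and so $0<z^{LP}(\ones)\le tr/m=h$. We conclude that $\gap(P)>th\ge t(\ln k-5\ln\ln k-7)$. \qed

\end{document}
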